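# The Regularized Operator Extrapolation Algorithm with Unequal Anchors: the Exact Rate for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Halpern-regularized operator extrapolation algorithm is studied for smooth convex-concave saddle point problems with constraints in Hilbert spaces. The two players use different regularization weights, $a/(n+a)$ and $b/(n+b)$, where $a,b\ge0$ and $a+b>0$. The order of convergence turns out to depend only on the sum $a+b$. For every constant step below $1/(2L)$, the worst-case residual of the last iterate has the exact order $n^{-\min\{1,\,(2+a+b)/4\}}$. In particular, the optimal order $1/n$ is attained if and only if $a+b\ge2$. A player with a positive weight converges strongly to the optimal strategy nearest to its starting point. The addition rule fails for general monotone operators.

**Keywords**

saddle point problem, variational inequality, operator extrapolation method, Halpern method, last-iterate rate, strong convergence

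## 1. Introduction

This article concerns the algorithm that Semenov and Kharkov [1] obtained by applying the Halpern scheme [2] to the operator extrapolation (forward-reflected-backward) method of Malitsky and Tam [3]. They proved its strong convergence, wrote it out for saddle point problems, and conjectured an $O(1/n)$ residual in the unconstrained case.

Without regularization, the last iterates of the extragradient and Popov methods have worst-case residual of order $n^{-1/2}$ [4, 5]. Halpern regularization, also called anchoring, improves this. Following Diakonikolas [6], Yoon and Ryu [7] obtained the order $1/n$ and proved it optimal for deterministic first-order methods. Anchored methods with one operator value per iteration were constructed in [8, 9]. The recent reflected method of [10] admits constraints and all steps up to $1/(2L)$.

Other anchor weights have also been studied. For the flow with weight $a/t$, Suh, Park and Ryu [11] found the residual order $t^{-\min\{a,1\}}$. Boţ and Chenchene [12] analyzed an extragradient method with general weights and obtained $O(1/n)$ for $a>1$. In all these works, both variables of a saddle point problem receive the same weight.

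Unequal regularization is known mainly for bilinear coupling. Examples are Nesterov's smoothing [13] and the asymmetric perturbation of Abe et al. [14]. For linearized dynamics with constant coefficients, Wang and Chizat [15] observed that a dominant rotation averages the damping between the players.

In a game, however, each player chooses its own weight. How fast does the algorithm of [1] converge when the choices differ? One might expect the weaker anchor to determine the rate. We prove that the anchors add up instead: the exact exponent is

$$\gamma=\min\Big\{1,\ \frac12+\frac{a+b}{4}\Big\}.$$

To our knowledge, this is new even for equal weights $a=b<1$. There the exponent $(1+a)/2$ exceeds both the exponent $a$ of the flow and the unregularized exponent $1/2$.

The proof uses the payoff function to balance the energies of the two players. This is done for moving averages of the trajectory, and a window of length $\sqrt n$ gives the exact exponent.

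## 2. Preliminaries and problem statement

Let $H_1,H_2$ be real Hilbert spaces and $H=H_1\times H_2$. Consider the problem

$$\min_{x\in X}\max_{y\in Y}F(x,y).\tag{1}$$

We make the following assumptions:

- $X\subseteq H_1$ and $Y\subseteq H_2$ are closed and convex;
- $F$ is differentiable and convex-concave on all of $H$;
- the operator $Az=(\nabla_1F(z),-\nabla_2F(z))$ is $L$-Lipschitz on $H$;
- the set $S$ of saddle points is nonempty.

Put $Z=X\times Y$, and let $N_Z$ be its normal cone. The operators $A$ and $A+N_Z$ are maximal monotone, and the zeros of the latter form $S$ [16]. Moreover, $S=X^*\times Y^*$, and $F$ has a constant value $F^*$ on $S$. We measure accuracy by the residual

$$r(z)=\operatorname{dist}(0,Az+N_Z(z)),$$

which equals $\|Az\|$ when there are no constraints.

**Lemma 1.** Let $z_i=(x_i,y_i)$ and $(p_i,q_i)\in Az_i+N_Z(z_i)$. Then for all $i,j$,

$$\sigma_{ij}:=\langle p_i,x_i-x_j\rangle+\langle q_j,y_j-y_i\rangle-F(z_i)+F(z_j)\ge0.$$

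**Proof.** Add the subgradient inequalities $F(x_i,y_i)-F(x_j,y_i)\le\langle p_i,x_i-x_j\rangle$ and $F(x_j,y_i)-F(x_j,y_j)\le\langle q_j,y_j-y_i\rangle$. ■

For a probability distribution $\nu$ on the indices, and families $(g_i),(z_i)$ taking finitely many values, write

$$\operatorname{cov}_\nu(g,z)=\mathbb E_\nu\langle g,z\rangle-\langle\mathbb E_\nu g,\mathbb E_\nu z\rangle=\tfrac12\sum_{i,j}\nu(i)\nu(j)\langle g_i-g_j,z_i-z_j\rangle.$$

The next fact is known from the theory of enlargements of monotone operators; compare [17].

**Lemma 2.** For every $w\in H$,

$$\|\mathbb E_\nu Az-Aw\|\le L\|\mathbb E_\nu z-w\|+2\sqrt{L\operatorname{cov}_\nu(Az,z)}.$$

**Proof.** It suffices to take $w=\mathbb E_\nu z$. Put $h=\mathbb E_\nu Az-Aw$ and $w'=w+h/(2L)$. Then

$$0\le\mathbb E_\nu\langle Az-Aw',z-w'\rangle=\operatorname{cov}_\nu(Az,z)-\frac{\langle h+Aw-Aw',h\rangle}{2L}\le\operatorname{cov}_\nu(Az,z)-\frac{\|h\|^2}{4L}.\quad■$$

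## 3. Regularized Operator Extrapolation Algorithm with unequal anchors

**Algorithm 1.**

**Initialization.** Choose $z_0=(x_0,y_0)\in H$, a step $0<\lambda<1/(2L)$, and numbers $a,b\ge0$ with $s:=a+b>0$. Put

$$z_1=P_Z(z_0-\lambda Az_0),\qquad\alpha_n=\frac a{n+a},\qquad\beta_n=\frac b{n+b}.$$

**Iterations.** For $n\ge1$, compute

$$\begin{aligned}
x_{n+1}&=P_X\big(\alpha_nx_0+(1-\alpha_n)x_n-\lambda\nabla_1F(z_n)-(1-\alpha_n)\lambda(\nabla_1F(z_n)-\nabla_1F(z_{n-1}))\big),\\
y_{n+1}&=P_Y\big(\beta_ny_0+(1-\beta_n)y_n+\lambda\nabla_2F(z_n)+(1-\beta_n)\lambda(\nabla_2F(z_n)-\nabla_2F(z_{n-1}))\big).
\end{aligned}\tag{2}$$

**Remark 1.** For $a=b$, this is the scheme of [1, Remark 3]. For $b=0$, the second player runs the unregularized method of [3].

Put $\kappa=\lambda L$, $z^*=(x^*,y^*)=P_Sz_0$ and $R=\|z_0-z^*\|$. Unless stated otherwise, positive constants $C,c$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa,a,b$. They may also depend on the auxiliary exponent $t$ where it occurs.

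## 4. Main inequalities

Translate so that $z_0=0$, and replace $F$ by $\lambda(F-F^*)$. Then $\lambda=1$, $F^*=0$, and $A$ is $\kappa$-Lipschitz. Passing to $B^{-2}F(B\,\cdot)$ and $Z/B$ divides the iterates by $B$ and preserves $\kappa$. The case $R=0$ is trivial, so we may assume $\|z^*\|\le1$.

Write $\Delta\psi_n=\psi_n-\psi_{n-1}$. Set $z_{-1}=z_0$, $\alpha_0=\beta_0=1$, and

$$\Gamma_n=\operatorname{diag}(\alpha_n,\beta_n),\qquad G=\operatorname{diag}(a,b),\qquad J=\operatorname{diag}(1,-1),$$

$$d_n=\Delta z_n,\quad e_n=Az_n-Az_{n-1},\quad u_n=z_n-e_n,\quad k_n=\Gamma_{n-1}u_{n-1},\quad\ell_n=F(z_n).$$

The algorithm reads $z_n=P_Z(u_{n-1}-k_n-Az_{n-1})$. Hence

$$g_n=(p_n,q_n):=-\Delta u_n-k_n\in Az_n+N_Z(z_n),\qquad n\ge1.\tag{3}$$

In particular, $r(z_n)\le\|g_n\|$.

**Lemma 3.** We have $\|z_n\|^2\le C\log(n+2)$.

**Proof.** We use the functional of [1, 3],

$$\xi_n=\|z_n-z^*\|^2-2\langle e_n,z_n-z^*\rangle+\tfrac12\|d_n\|^2\ge(1-\kappa)\|z_n-z^*\|^2.$$

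For an arbitrary sequence $(z_n)$, expansion and the bound $2|\langle e_{n-1},d_n\rangle|\le\kappa(\|d_{n-1}\|^2+\|d_n\|^2)$ give

$$-2\langle\Delta u_n,z_n-z^*\rangle\le-\Delta\xi_n-(\tfrac12-\kappa)(\|d_n\|^2+\|d_{n-1}\|^2).\tag{4}$$

Put $w=d_n+e_{n-1}-z^*$, so that $u_{n-1}=z_n-z^*-w$. Then

$$-2\langle k_n,z_n-z^*\rangle\le\tfrac12\langle\Gamma_{n-1}w,w\rangle\le\frac Cn(1+\|d_n\|^2+\|d_{n-1}\|^2).$$

Since $\langle g_n,z_n-z^*\rangle\ge0$, we get $\Delta\xi_n\le C/n$ for $n\ge C$. The earlier iterates are $O(1)$, because $P_Z$ is nonexpansive and $z^*=P_Z(z^*-Az^*)$. ■

We now introduce moving averages. In Lemmas 4 and 5 we assume that $\|z_n\|\le1$ for $n\le N$, and all indices are at most $N$.

Fix $0<\theta\le1/3$ and put $m=\lceil1/\theta\rceil$. When forming averages, we replace $(z_j,g_j,\ell_j)$ by $(z^*,0,0)$ for all integers $j<m$. We recompute $d_j,e_j,u_j,\xi_j$ accordingly and put $k_j=-\Delta u_j-g_j$. Then (3) and (4) hold at every index, and these sequences are $O(1)$. Also, $k_j=0$ for $j<m$, and $k_j=\Gamma_{j-1}u_{j-1}$ for $j\ge m+2$.

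Let $\nu_n(j)=\theta(1-\theta)^{n-j}$ for $j\le n$, and write $\bar\psi_n=\mathbb E_{\nu_n}\psi$. Averaging commutes with $\Delta$, and

$$\Delta\bar\psi_n=\theta(\psi_n-\bar\psi_{n-1})=\frac\theta{1-\theta}(\psi_n-\bar\psi_n).\tag{5}$$

Define

$$v_n=\Delta\bar u_n,\quad f_n=\Delta\bar e_n,\quad h_n=\Delta\bar d_n,\quad\omega_n=\Delta\bar k_n-\frac1nGv_{n-1},\quad\pi_n=\|v_n\|+\frac1n,$$

$$\varepsilon_n=\operatorname{cov}_{\nu_n}(g,z),\qquad\rho_n=\sum_j\nu_{n-1}(j)\langle g_n-g_j,z_n-z_j\rangle,\qquad\tau_n=\theta^2(\rho_n+\varepsilon_{n-1}),$$

$$Q_n=\tau_n+\|h_n\|^2+\|f_n\|^2+\|f_{n-1}\|^2,\qquad\hat\ell_n=\bar\ell_n-\tfrac12\operatorname{cov}_{\nu_n}(p,x)+\tfrac12\operatorname{cov}_{\nu_n}(q,y).$$

Monotonicity gives $\varepsilon_n,\rho_n\ge0$. Note also that $\bar g_n=-v_n-\bar k_n$ and $\Delta\bar z_n=v_n+f_n$.

**Lemma 4.** There are constants $c_0,\theta_0>0$ and $K\ge2$ with the following property. Put

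$$V_n=\|v_n\|^2+(1+c_0)\|f_n\|^2+\tfrac32\theta\varepsilon_n,\qquad W_n=V_n-\frac{a-b}{n+1}\hat\ell_n.$$

If $\theta\le\theta_0$ and $n>n_0:=\lceil K/\theta\rceil$, then

$$\Big(1+\frac sn\Big)W_n-W_{n-1}\le-\frac{c_0}2Q_n+T_n+C\frac{\pi_n^2}{n^2},\tag{6}$$

where

$$T_n=\Big\langle\frac{a-b}nJ\bar k_n-2\omega_n,\ v_n\Big\rangle+\frac{(1-s)(a-b)}{n(n+1)}\hat\ell_n.$$

**Proof.** *Step 1: the anchor term.* We claim that

$$\bar k_n=\frac1nG\bar u_{n-1}+O\Big(\frac1{\theta n^2}\Big)\quad(n\ge m+2),\qquad\omega_n=O(n^{-2})\quad(n\ge m+3).\tag{7}$$

For $m+2\le j\le n$, we have $n/j\le1+\theta(n-j)$, and so

$$\Big\|k_j-\frac1nGu_{j-1}\Big\|\le C\frac{n-j+1}{nj}\le C\frac{(1+\theta(n-j))^2}{\theta n^2}.$$

The last numerator has a bounded $\nu_n$-average. For $j=m,m+1$, the left side is $O(1)$ and the weight is $O(\theta e^{-\theta n})$. For $j<m$, it is $O(1/n)$ and the total weight is $O(e^{-\theta n})$. This proves the first estimate. The second follows from $\Delta\bar k_n=\theta(k_n-\bar k_{n-1})$ and $v_{n-1}=\theta(u_{n-1}-\bar u_{n-2})$.

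*Step 2: dissipation.* Let $\delta_n$ be the unit mass at $n$. Under the mixture $\vartheta\delta_n+(1-\vartheta)\nu_{n-1}$, the covariance of $g$ and $z$ is $(1-\vartheta)^2\varepsilon_{n-1}+\vartheta(1-\vartheta)\rho_n$. With (5), this gives

$$\eta_n:=\langle\Delta\bar g_n,\Delta\bar z_n\rangle=\theta^2(\rho_n-\varepsilon_{n-1}),\qquad\varepsilon_n=(1-\theta)\varepsilon_{n-1}+\frac{1-\theta}\theta\eta_n.\tag{8}$$

Consequently, $\varepsilon_n\le\tau_n/\theta^2$ and $-2\eta_n+\frac32\theta\Delta\varepsilon_n\le-\frac12\tau_n$.

Now take $\nu'=(1-\theta)\delta_n+\theta\nu_{n-1}$. By (5),

$$h_n=\frac\theta{1-\theta}(\mathbb E_{\nu'}z-z_{n-1}),\qquad f_n=\frac\theta{1-\theta}(\mathbb E_{\nu'}Az-Az_{n-1}).$$

Monotonicity of $N_Z$ gives $\operatorname{cov}_{\nu'}(Az,z)\le\operatorname{cov}_{\nu'}(g,z)\le\tau_n/\theta$. Lemma 2 therefore yields $\|f_n\|\le\kappa\|h_n\|+3\sqrt{\theta\tau_n}$. Since $2\kappa^2<1/2$, we can fix $c_0\le1/4$ and $\theta_0\le1/3$ such that

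$$(2+2c_0)\|f_n\|^2\le(\tfrac12-c_0)\|h_n\|^2+\tfrac14\tau_n\qquad(\theta\le\theta_0).$$

Expand $\eta_n=-\langle\Delta v_n+\Delta\bar k_n,v_n+f_n\rangle$ and use $\Delta v_n+f_n=h_n+f_{n-1}$. This gives

$$\Delta\|v_n\|^2=-2\eta_n-\|h_n+f_{n-1}\|^2+\|f_n\|^2-2\langle\Delta\bar k_n,v_n+f_n\rangle.$$

As $\|h_n+f_{n-1}\|^2\ge\frac12\|h_n\|^2-\|f_{n-1}\|^2$, we conclude that

$$\Delta V_n\le-c_0Q_n-2\langle\Delta\bar k_n,v_n+f_n\rangle.\tag{9}$$

*Step 3: balance between the players.* Let $\sigma(\nu,\nu')=\sum\nu(i)\nu'(j)\sigma_{ij}$, with $\sigma_{ij}$ from Lemma 1. Direct expansion gives

$$\sigma(\nu_n,\nu_{n-1})-\sigma(\nu_{n-1},\nu_n)=\langle J(\bar g_n+\bar g_{n-1}),\Delta\bar z_n\rangle-2\Delta\hat\ell_n.$$

The left side equals $\theta[\sigma(\delta_n,\nu_{n-1})-\sigma(\nu_{n-1},\delta_n)]$. The two terms in brackets are nonnegative, and their sum is $\rho_n$. Hence

$$\Big|\Delta\hat\ell_n+\big\langle J\big(v_n+\bar k_n-\tfrac12\Delta v_n-\tfrac12\Delta\bar k_n\big),v_n+f_n\big\rangle\Big|\le\frac{Q_n}{2\theta}.\tag{10}$$

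*Step 4: combination.* Put

$$\mathcal R_n=\frac{\pi_n\sqrt{Q_n}}n+\frac{\pi_n^2}{n^2}+\frac{Q_n}{\theta n}.$$

We have $\|\Delta v_n\|^2\le3Q_n$. By (7), $\bar k_n=O(1/n)$ and $\Delta\bar k_n=O((\pi_n+\sqrt{Q_n})/n)$. Since $2G=sI+(a-b)J$, relations (9) and (10) give

$$\Delta V_n\le-c_0Q_n-\frac sn\|v_n\|^2-\frac{a-b}n\langle Jv_n,v_n\rangle-2\langle\omega_n,v_n\rangle+O(\mathcal R_n),$$

$$-\frac1n\langle Jv_n,v_n\rangle=\frac1n\Delta\hat\ell_n+\frac1n\langle J\bar k_n,v_n\rangle+O(\mathcal R_n).$$

Substitute the second relation into the first, and use

$$\Delta W_n=\Delta V_n-\frac{a-b}n\Delta\hat\ell_n+\frac{(a-b)\hat\ell_n}{n(n+1)},\qquad\|v_n\|^2=W_n+\frac{a-b}{n+1}\hat\ell_n+O(Q_n/\theta).$$

We obtain $(1+s/n)W_n-W_{n-1}\le-c_0Q_n+T_n+O(\mathcal R_n)$. For sufficiently large $K$, Young's inequality gives (6). ■

**Lemma 5.** After enlarging $K$, there is a constant $C_1$ such that $U_n:=W_n+C_1n^{-2}$ satisfies $U_n\asymp V_n+n^{-2}$ for $n\ge n_0$, and

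$$\Big(1+\frac sn\Big)U_n+\frac{c_0}4Q_n\le U_{n-1}+C\frac{\sqrt{U_n}}{n^2}\qquad(n>n_0).\tag{11}$$

Moreover, for $0<t\le s$ with $t\ne2$,

$$U_n\le C\theta^2(\theta n)^{-\min\{t,2\}}\qquad(n\ge n_0).\tag{12}$$

**Proof.** Lemma 1 gives $-\langle q_j,y_j-y^*\rangle\le\ell_j\le\langle p_j,x_j-x^*\rangle$. Averaging yields $|\hat\ell_n|\le C\pi_n+\varepsilon_n/2$. For large $K$, it follows that

$$|W_n-V_n|\le\tfrac12V_n+Cn^{-2},\qquad|T_n|\le C\pi_nn^{-2}+CQ_n(\theta n)^{-2}.$$

The first bound gives the stated equivalence, and hence $1/n\le\pi_n\le C\sqrt{U_n}$. Since $\pi_n=O(1)$, the second bound and (6) give (11).

Next we show that $U_{n_0}=O(\theta^2)$. By (5), the quantities $v_n,f_n,\Delta\bar\xi_n$ are $O(\theta)$. Also, $k_j=O(\theta)$ except at two indices, so $\overline{\|k\|}_n$ and $\bar g_n$ are $O(\theta)$. Averaging (4) gives

$$\varepsilon_n=\overline{\langle g,z-z^*\rangle}_n-\langle\bar g_n,\bar z_n-z^*\rangle\le-\tfrac12\Delta\bar\xi_n+2\overline{\|k\|}_n+2\|\bar g_n\|=O(\theta),$$

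which proves the assertion.

By (11), $\sqrt{1+t/n}\,\sqrt{U_n}\le\sqrt{U_{n-1}}+Cn^{-2}$. Iterating, we obtain

$$\sqrt{U_n}\le Cn^{-t/2}\Big(n_0^{t/2}\theta+\sum_{n_0<j\le n}j^{t/2-2}\Big),$$

and (12) follows. ■

**Lemma 6.** Let $0<t\le s$, $t\ne2$, $B\ge1$, and $\|z_n\|\le B$ for $n\le N$. Then

$$\|g_N\|+\|d_N\|\le CB\,N^{-\min\{1,\,(2+t)/4\}}.$$

**Proof.** By scaling, take $B=1$. We may assume that $N$ is large. By (5),

$$d_n=v_n+f_n+\frac{1-\theta}\theta h_n,\qquad\Delta u_n=v_n+\frac{1-\theta}\theta\Delta v_n.$$

For $\theta=\theta_0$, these identities, (3) and (11) give

$$\|g_N\|^2+\|d_N\|^2\le C(U_N+U_{N-1}).\tag{13}$$

Together with (12), this settles the case $t>2$.

Let $t<2$, and first choose $\theta=N^{-1/2}$. For $\lfloor N/2\rfloor\le n\le N$, estimate (12) gives $U_n\le C\theta^2N^{-t/2}$. Sum (11) over $N/2<n\le N$, using $\sqrt{U_n}/n^2\le CU_n/n$. This gives $\sum Q_n\le C\theta^2N^{-t/2}$, and hence

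$$\sum_{N/2<n\le N}\|d_n\|^2\le C\sum_{N/2<n\le N}(U_n+\theta^{-2}Q_n)\le CN^{-t/2}.\tag{14}$$

Now return to $\theta=\theta_0$, and put $\chi_j=\|d_j\|^2+\|\Delta e_j\|^2+\|\Delta g_j\|^2$. This sequence is bounded. By (3) and (14), its sum over $N/2+2<j\le N$ is $O(N^{-t/2})$.

Jensen's inequality gives $\|v_n\|^2+\|f_n\|^2+|\eta_n|\le C\bar\chi_n$. Thus (8) implies $V_n\le C(\bar\chi_n+\bar{\bar\chi}_n)$, where the double bar denotes averaging twice. For $n\ge3N/4$, the indices $j\le N/2+2$ have exponentially small total weight in both averages. Therefore

$$\sum_{3N/4\le n<N}U_n\le CN^{-t/2}.$$

Some $j$ in this range satisfies $U_j\le CN^{-1-t/2}$. By (11), $\sqrt{U_n}\le\sqrt{U_j}+C/N$ for $j\le n\le N$. It remains to apply (13). ■

## 5. Exact rate and strong convergence

We first remove the logarithm from Lemma 3. Write $u_n=(x_n',y_n')$ and $\Sigma_n=\sum_{i=1}^n\ell_i$, using the original, unmodified sequences.

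**Lemma 7.** We have $\|z_n\|\le C$ and $|\Sigma_n|\le C$.

**Proof.** Put $\iota_n=\|g_n\|^2+\|e_n\|^2$. Lemmas 3 and 6, with $t=\min\{s,1\}$, give $\sum\iota_n\le C$ and $\iota_n=o(1/n)$. By Lemma 1 and Young's inequality,

$$\ell_i-\ell_j\le\langle p_i,x_i'-x_j'\rangle+\langle q_j,y_j'-y_i'\rangle+\iota_i+\iota_j.\tag{15}$$

Either index may also stand for a saddle point, for which $g,e,\ell,\iota$ are zero.

By (3), $p_{n+1}=(1-\alpha_n)(x_n'-x_{n+1}')-\alpha_nx_{n+1}'$. Hence, for $n\ge0$ and every $x\in H_1$,

$$2\langle p_{n+1},x_{n+1}'-x\rangle\le(1-\alpha_n)\|x_n'-x\|^2-\|x_{n+1}'-x\|^2+\alpha_n(\|x\|^2-\|x_{n+1}'\|^2).\tag{16}$$

The same inequality holds for $q,y',\beta$.

Let $w_0=0$, $w_1=1$ and $w_{n+1}=w_n/(1-\alpha_n)$ for $n\ge1$. Then $w_n\asymp n^a$ and

$$\Lambda_n:=\frac1{w_n}\sum_{i=1}^nw_i=\frac{n+a}{1+a}.$$

Define

$$M_n=\frac1{w_n}\sum_{i=1}^nw_i\ell_i,\qquad I_n=\frac1{w_n}\sum_{i=1}^nw_i\iota_i,\qquad E_n=\frac1{w_n}\sum_{i=1}^n\Delta w_i\|x_i'\|^2,$$

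$$\tilde y_n=\frac1{w_n\Lambda_n}\sum_{i=1}^nw_iy_i',\qquad\zeta_n=\|y_n'-\tilde y_n\|.$$

Since $M_{n+1}=(1-\alpha_n)M_n+\ell_{n+1}$, we have $\Sigma_n=M_n+\sum_{j=1}^{n-1}\alpha_jM_j$. Likewise, $I_n+\sum_{j=1}^{n-1}\alpha_jI_j\le C$. Weighted summation of (16) gives

$$\frac2{w_n}\sum_{i=1}^nw_i\langle p_i,x_i'-x\rangle\le\|x\|^2-E_n-\|x_n'-x\|^2.$$

Combine this with (15), comparing first with $z^*$ and then with the next iterate:

$$2M_n+E_n+\|x_n'-x^*\|^2\le\|x^*\|^2+2I_n,\tag{17}$$

$$M_j-\Lambda_j\ell_{j+1}\le\tfrac12(\|x_{j+1}'\|^2-E_j)+\Lambda_j\langle q_{j+1},y_{j+1}'-\tilde y_j\rangle+I_j+\Lambda_j\iota_{j+1}.$$

Multiply the last inequality by $(1+a)\alpha_j=a/\Lambda_j$ and sum. As $\alpha_j(\|x_{j+1}'\|^2-E_j)=\Delta E_{j+1}$ and $|\ell_1|\le C$, we get

$$\Sigma_n\le\frac{1+a}2(2M_n+E_n)+a\sum_{j=1}^{n-1}\langle q_{j+1},y_{j+1}'-\tilde y_j\rangle+C.\tag{18}$$

Next, $\tilde y_{j+1}=\tilde y_j+(y_{j+1}'-\tilde y_j)/\Lambda_{j+1}$. Inequality (16) for the second player and convexity of the squared norm give

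$$2\langle q_{j+1},y_{j+1}'-\tilde y_j\rangle\le\zeta_j^2-\Big(1+\frac1{\Lambda_{j+1}}\Big)\zeta_{j+1}^2+\beta_j\Lambda_{j+1}(\|\tilde y_j\|^2-\|\tilde y_{j+1}\|^2).$$

The nonnegative coefficients $\beta_j\Lambda_{j+1}$ have increments $O(j^{-2})$, and $\|\tilde y_j\|^2\le C\log(j+2)$. Summation by parts bounds the partial sums of the last term from above by $C$. Thus (17) and (18) yield

$$\Sigma_n+\tfrac12\|x_n'-x^*\|^2+\frac a2\sum_{j=1}^n\frac{\zeta_j^2}{\Lambda_j}\le C.\tag{19}$$

Exchanging the players gives $-\Sigma_n+\frac12\|y_n'-y^*\|^2\le C$. Hence $\Sigma_n$, $u_n$ and $z_n=u_n+e_n$ are bounded. ■

We state the main result in the original scale.

**Theorem 1.** Let $\gamma=\min\{1,(2+a+b)/4\}$. There is a constant $C=C(\lambda L,a,b)$ such that, for all $n\ge1$, Algorithm 1 satisfies

$$r(z_n)\le\frac{CR}{\lambda n^\gamma},\qquad\Big|\sum_{i=1}^n(F(z_i)-F^*)\Big|\le\frac{CR^2}\lambda.$$

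**Proof.** The second estimate is Lemma 7. For $s\ne2$, the first follows from Lemmas 6 and 7 with $t=s$.

Let $s=2$. Rescale so that $\|z_n\|\le1$ for all $n$, and take $\theta=\theta_0$. Lemma 6 with $t=1$ gives $\|g_n\|+\|d_n\|=O(n^{-3/4})$. Since the averaging weights decay geometrically,

$$\pi_n=O(n^{-3/4}),\qquad\hat\ell_n=\bar\ell_n+O(n^{-3/2}).$$

For large $n$ and $n/2\le j\le n$,

$$\Delta k_j=\Gamma_{j-2}\Delta u_{j-1}+(\Gamma_{j-1}-\Gamma_{j-2})u_{j-1}=\frac{G\Delta u_{j-1}}n-\frac{Gu_{j-1}}{n^2}+O\big((n-j+1)n^{-11/4}\big).$$

Averaging gives $\omega_n=-n^{-2}G\bar u_{n-1}+O(n^{-11/4})$. Let $G'=(2I+(a-b)J)G$, which is self-adjoint. Using (7), we obtain

$$\begin{aligned}
n(n+1)T_n&=\langle G'\bar u_{n-1},v_n\rangle-(a-b)\bar\ell_n+O(n^{-3/2})\\
&=\tfrac12\Delta\langle G'\bar u_n,\bar u_n\rangle-(a-b)\bar\ell_n+O(n^{-3/2}).
\end{aligned}$$

The partial sums of $\bar\ell_n$ are averages of partial sums of $\ell_j$, so they are bounded by Lemma 7. Thus $n(n+1)T_n$ has bounded partial sums. Multiplying (6) by $n(n+1)$ gives

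$$(n+1)(n+2)W_n-n(n+1)W_{n-1}\le n(n+1)T_n+Cn^{-3/2}.$$

Hence $W_n\le Cn^{-2}$ and $U_n\le Cn^{-2}$. Estimate (13) completes the proof. ■

The exponent cannot be improved for any pair $(a,b)$.

**Theorem 2.** Fix $\lambda,L,a,b$ as in Algorithm 1. For every sufficiently large $N$, there is $\mu\in(0,\lambda L]$ such that the problem

$$X=Y=\mathbb R,\qquad F(x,y)=\mu xy/\lambda,\qquad z_0=(0,1),$$

for which $R=1$, satisfies $r(z_N)\ge c/(\lambda N^\gamma)$.

**Proof.** Let $\Omega(x,y)=(y,-x)$. Then $\lambda r(z_n)=\mu\|z_n\|$, and (2) becomes

$$d_{n+1}=-\phi_n-\mu(I-\Gamma_n)\Omega d_n,\qquad\phi_n=\mu\Omega z_n+\Gamma_n(z_n-z_0).\tag{20}$$

By Lemma 7, $\|z_n\|\le C$ uniformly in $\mu\le\kappa$.

*The initial phase.* Put $m_0=1$ and $m_k=k!/[(1+a)(2+b)(3+a)\cdots]$, with $k$ factors in the denominator. Then $m_k\le1$ and $m_k\asymp k^{-s/2}$. Define

$$\hat x(\tau)=-\sum_{j\ge0}(-1)^jm_{2j+1}\frac{\tau^{2j+1}}{(2j+1)!},\qquad\hat y(\tau)=\sum_{j\ge0}(-1)^jm_{2j}\frac{\tau^{2j}}{(2j)!}.$$

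The function $\hat z=(\hat x,\hat y)$ solves $\hat z'=-\Omega\hat z-G(\hat z-z_0)/\tau$ with $\hat z(0)=z_0$.

Fix $T>0$. For $n\mu\le T+1$, the points $\hat z(n\mu)$ satisfy (20) with defect $O_T(\mu^2+\mu/n)$, and $\hat z(\mu)=z_1+O(\mu^2)$. One step multiplies the maximum preceding error by at most $1+3\mu$. The accumulated error is therefore $O_T(\mu\log(1/\mu))$, and

$$z_{\lceil T/\mu\rceil}\to\hat z(T)\qquad(\mu\to0).\tag{21}$$

For $s\ge2$, choose $T$ with $\hat z(T)\ne0$ and put $\mu=T/N$. The theorem then follows from (21).

Let $s<2$. Bernstein's inequality [18] states that an entire function $f$ of exponential type at most one, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|f^{(k)}|\le\sup_{\mathbb R}|f|$ for all $k$. The odd function $\tau\hat y(\tau)$ has type at most one. Its derivative of order $2j+1$ at zero has modulus $(2j+1)m_{2j}\to\infty$. Hence this function is unbounded on $(0,\infty)$.

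Let $P\ge\max\{s,1\}$ be a constant to be fixed below, and put $\mu=N^{-1/2}$. By (21), we can choose $T\ge P$ so that $n_1=\lceil T/\mu\rceil$ satisfies $n_1\|\phi_{n_1}\|\ge P$ for all large $N$.

*The oscillatory phase.* We prove by induction that, for $n_1\le n\le N$,

$$\|d_n\|\le2\|\phi_n\|,\qquad\|\phi_n\|\ge n_1^{s/2-1}n^{-s/2}\ge1/n.\tag{22}$$

The constants in the induction do not depend on $P$ or $T$. By (20), $d_{n_1-1}=O(\mu)$ and $d_{n_1}=-\phi_{n_1}+O(\mu^2)$. Thus (22) holds at $n_1$ for large $N$.

Suppose that it holds up to $n$. Since $1/n\le\mu$, equation (20) gives

$$\phi_{n+1}=(I-\mu\Omega-G/n)\phi_n+O(\mu^2\|\phi_n\|+n^{-2}).$$

Hence $\|\phi_{n+1}\|\ge(1-C\mu)\|\phi_n\|$, while $\|d_{n+1}\|\le(1+2\mu)\|\phi_n\|$. This proves the first assertion at $n+1$.

For $\phi=(p,q)$, put $|\phi|_n^2=p^2+q^2+\frac{a-b}{\mu n}pq$. This lies between $\frac12\|\phi\|^2$ and $\frac32\|\phi\|^2$. Using the identity $-2ap^2-2bq^2+(a-b)(p^2-q^2)=-s(p^2+q^2)$, we find

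$$|(I-\mu\Omega-G/n)\phi|_{n+1}^2=\Big(1-\frac sn+O\Big(\mu^2+\frac1{\mu n^2}\Big)\Big)|\phi|_n^2.$$

Therefore

$$|\phi_{n+1}|_{n+1}\ge\Big(1-\frac s{2n}-C\mu^2-\frac C{\mu n^2}\Big)|\phi_n|_n-\frac C{n^2}.$$

We have $\sum_{j=n_1}^N(\mu^2+\mu^{-1}j^{-2})\le3$ and $\sum_{j\ge n_1}j^{s/2-2}\le Cn_1^{s/2-1}$. Iteration thus gives

$$\|\phi_{n+1}\|\ge(cP-C)\,n_1^{s/2-1}(n+1)^{-s/2}.$$

Fix $P$ with $cP-C\ge1$. This closes the induction.

Finally, $n_1\asymp\sqrt N$, so for large $N$,

$$\mu\|z_N\|\ge\|\phi_N\|-C/N\ge cN^{-1/2-s/4}.\quad■$$

**Remark 2.** The saddle structure is essential. Consider the monotone operator $A(x,y)=(0,\mu\Omega y/\lambda)$ with $y\in\mathbb R^2$, and let $0<b<1$. The second block follows the example of Theorem 2 with the pair $(b,b)$. Its residual can be of order $N^{-(1+b)/2}$, however large $a$ is.

**Theorem 3.** The sequence $(z_n)$ converges weakly to a saddle point. If $a>0$, then $x_n\to P_{X^*}x_0$ strongly. If $b>0$, then $y_n\to P_{Y^*}y_0$ strongly.

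**Proof.** We use the normalization and notation of Lemma 7. Since $g_n\to0$ and $A+N_Z$ is maximal monotone, all weak cluster points of $(z_n)$ belong to $S$. As $e_n\to0$, it follows that $\liminf\|x_n'\|\ge\|x^*\|$ and $\liminf\|y_n'\|\ge\|y^*\|$.

If $a,b>0$, add (16) for the two players at $z^*$. This gives

$$\|u_{n+1}-z^*\|^2\le(1-\min\{\alpha_n,\beta_n\})\|u_n-z^*\|^2+o(1/n).$$

Since $\min\{\alpha_n,\beta_n\}\asymp1/n$, we conclude that $u_n\to z^*$.

By symmetry, it remains to treat $a>0=b$. For $y\in Y^*$, put $\psi_n=\|y_n'-y\|^2$. By (15) and (16),

$$\Delta\psi_n\le2\ell_n+2\iota_n.\tag{23}$$

The bounded sequence $\psi_n-2\Sigma_n$ therefore converges. Subtracting these sequences for two points $y,\check y\in Y^*$ shows that $\langle y_n,y-\check y\rangle$ converges. Hence $(y_n)$ has only one weak cluster point.

Next we show that $\zeta_N\to0$. By (19), $\sum\zeta_j^2/j<\infty$, so $N^{-1}\sum_{N/2<j\le N}\zeta_j\to0$. Fix $P\ge2K$, and take $\theta=P/N$ and $t=\min\{s,1\}$. By (5) and (12), $\|u_N-\bar u_N\|\le CP^{-t/2}$. Also, $\|\tilde y_j-\tilde y_N\|\le C(N-j)/N$ for $N/2<j\le N$. Consequently,

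$$\zeta_N\le CP^{-t/2}+\frac PN\sum_{N/2<j\le N}\zeta_j+\frac CP+Ce^{-P/2}.$$

Letting $N\to\infty$ and then $P\to\infty$ proves the claim.

Thus $\tilde\psi_n=\|\tilde y_n-y\|^2$ satisfies $\psi_n-\tilde\psi_n\to0$ and $\Delta\tilde\psi_n=o(1/n)$. Since $w_n\asymp n^a$, we get $w_n^{-1}\sum_{i=1}^nw_i\Delta\psi_i\to0$. This is immediate for the part $\tilde\psi_i$, and follows by summation by parts for $\psi_i-\tilde\psi_i$.

Also $I_n\to0$, so (23) gives $\liminf M_n\ge0$. Finally, $\liminf E_n\ge\|x^*\|^2$, and (17) yields $x_n'\to x^*$. ■

## 6. Conclusions

For smooth convex-concave problems, Algorithm 1 has worst-case residual of exact order

$$\frac R\lambda\,n^{-\min\{1,\,(2+a+b)/4\}}.$$

The players do not have to agree on their regularization. The pairs $(1,1)$, $(3/2,1/2)$ and $(2,0)$ all attain the optimal order, and no pair with $a+b<2$ does. For saddle point problems with a constant step and common weight $a/(n+a)$, the estimate conjectured in [1] holds uniformly over the class exactly when $a\ge1$.

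The constants obtained here are not optimized. Lemma 2 uses the assumptions on $F$ outside the admissible set, whereas [1] requires monotonicity and Lipschitz continuity only on that set. We do not know whether the weaker assumptions suffice for Theorem 1, or whether a player with zero weight always converges strongly in infinite dimensions.
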